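\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Balanced $k$-Center Clustering When $k$ Is Part Of The Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced $k$-center clustering splits $n$ points into $k$ clusters of minimum radius, with all cluster sizes between $L$ and $U$. The published approximation ratios below $5$ for this problem need time exponential in $k$. We give two algorithms for general $k$. The first runs in polynomial time in any metric space, uses $k$ distinct centers, and attains the optimal ratio $2$. In exchange, its cluster sizes are only guaranteed to lie between $\lfloor L/2\rfloor$ and $2U-1$. The second has ratio $4$, may repeat centers, and exceeds neither $k$ nor $U$. It enforces the lower bound only in the perfectly balanced case $n=kU$, and it needs one of two assumptions. It runs in quasi-polynomial time if each optimal ball contains at least $(1+\gamma)U$ input points for a fixed $\gamma>0$. It runs in $n^{O(U\log k)}$ time, with no assumption on the points, if $U=n/k$ is a prime.
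\end{abstract}

\section{Introduction}

In $k$-center clustering one covers a point set by $k$ balls of the smallest possible common radius. Ratio $2$ is achievable, and a smaller ratio would imply $P=NP$~\cite{G85,HS85}. Much less is known once the cluster sizes are bounded. For a uniform upper bound, Bar-Ilan et al.~\cite{BKP} gave ratio $10$. Khuller and Sussmann~\cite{KS00} improved it to $6$ when the centers must be distinct (hard capacities) and to $5$ when they may be repeated (soft capacities). Non-uniform bounds were treated in~\cite{CHK,ABC}. For {\em balanced $k$-center clustering}, which has both a lower and an upper bound, Ding et al.~\cite{DHH} obtained ratio $6$ with distinct centers.

Smaller ratios are known when $k$ is a constant. Ding~\cite{D17,D18} obtained ratio $4$ in nearly linear time by trying all the multiplicities of the $k$ points chosen by Gonzalez's algorithm. Goyal and Jaiswal~\cite{GJ} obtained ratio $2$ in $k^{O(k)}n^{O(1)}$ time. Both algorithms may repeat centers.

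One can also relax the size bounds, as Dick et al.~\cite{DLP} did for dispatching data to machines. With repeated centers, ratio $2$ under a doubled upper bound is easy, and the idea goes back to~\cite{KS00}: open enough copies of the points of a maximal independent set. The copies can be made distinct by moving each into its cluster, but this raises the ratio to $4$. We know of no earlier polynomial-time algorithm that reaches ratio $2$ with $k$ distinct centers in general metrics, under any constant relaxation of the sizes.

\medskip
\noindent\textbf{Our main results.} We remove the exponential dependence on $k$ in two ways.

First, we attain the optimal ratio $2$ in polynomial time with distinct centers, relaxing the size bounds by a factor of about two (Theorem~\ref{the-2app}). We can output either at most $k$ clusters with sizes in $[L,2U-1]$, or exactly $k$ clusters with sizes in $[\lfloor L/2\rfloor,2U-1]$. The standard linear program can certify essentially nothing better (Section~\ref{sec-other}). The algorithm repeatedly opens and closes centers. It terminates because a new center takes at most $U-1$ points away from the others, while a center closes only after losing $U$ points.

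Second, we attain ratio $4$ without exceeding $k$ or $U$, with repeated centers allowed (Theorem~\ref{the-4app}). This algorithm handles the upper bound only, which implies the lower bound when $n=kU$. It takes $n^{O(\gamma^{-1}\log k)}$ time if every ball of an optimal solution contains at least $(1+\gamma)U$ input points, counting the points of other clusters. If $U=n/k$ is a prime, it takes $n^{O(U\log k)}$ time on every input. The main step is an algebraic argument showing that some feasible solution is sparse enough for dynamic programming. We do not obtain a ratio below $5$ with exact bounds on all instances.

\medskip
\noindent\textbf{Notation.} The input is a set $P$ of $n$ points in a metric space, and integers $k\geq 2$ and $1\leq L\leq U\leq n$ with $kL\leq n\leq kU$. We denote by $r_{opt}$ the optimal radius for $k$ clusters with sizes in $[L,U]$. In Section~\ref{sec-two} the optimal centers may be repeated and may lie anywhere in the space, for example in $\mathbb{R}^d$. Our own centers are always points of $P$. As in~\cite{DHH}, a center need not be assigned to its own cluster.

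\section{Our Algorithm With Relaxed Sizes}
\label{sec-two}

Fix a threshold $\Delta$, and call two points {\em adjacent} if their distance is at most $\Delta$. Let $N[p]$ be the set of input points adjacent to $p$, including $p$. We call $\Delta$ {\em feasible} if $P$ can be partitioned into sets $C_1,\cdots,C_k$ of pairwise adjacent points with $L\leq|C_j|\leq U$. The smallest feasible threshold is zero or a distance between two input points, and it is at most $2r_{opt}$.

\subsection{Finding The Cluster Centers}

The algorithm maintains a set of distinct centers and disjoint clusters of points adjacent to them. The remaining points are {\em unassigned}. There are two types of centers.

\begin{itemize}
\item The {\em young} centers form a set $Y$ of pairwise non-adjacent points. The cluster of $y\in Y$ consists of a {\em core} $K_y$ with $y\in K_y$ and $|K_y|\leq U$, and a set $X_y$ of at most $U-1$ further points.
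\item The {\em old} centers form a set $O$. Each of their clusters has between $U$ and $2U-1$ points and has no core. They may be adjacent to any other centers.
\end{itemize}

An {\em augmenting path} is a sequence $y_0,p_1,y_1,\cdots,y_{m-1},p_m$ with distinct $y_i\in Y$ such that $|K_{y_0}|<U$, each $p_i$ is in $N[y_{i-1}]$, $p_i\in K_{y_i}$ for $i<m$, and $p_m$ is in no core. To {\em augment}, we move every $p_i$ from its current place into $K_{y_{i-1}}$. The core of $y_0$ grows by one point, and the other cores keep their sizes. A young center never leaves its own core, since no other young center is adjacent to it.

\medskip
\noindent\textbf{Algorithm 1.} Start with no centers. While some point $u$ is unassigned, do the following steps.
\begin{enumerate}
\item Apply the first rule that fits.
\begin{enumerate}
\item If $u\in O$, assign $u$ to its own cluster.
\item If $u$ is adjacent to some $y\in Y$, add $u$ to $X_y$ if $|X_y|<U-1$. Otherwise declare $y$ old, with the cluster $K_y\cup X_y$.
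\item {\em Open} $u$ as a young center, with $K_u=\{u\}$ and $X_u=\emptyset$.
\end{enumerate}
\item Augment until no augmenting path exists. Whenever the cluster of an old center falls below $U$ points, {\em close} that center: remove it from $O$ and make the points of its cluster unassigned.
\item If $|Y|+|O|>k$, stop and reject $\Delta$.
\end{enumerate}

We check that the old clusters have the claimed sizes. No augmenting path exists at the start of an iteration. Hence $|K_y|=U$ in rule (b), since otherwise $y,u$ would be such a path. A center therefore becomes old with exactly $2U-1$ points, including itself. Its cluster stays a subset of these points until the center is closed.

\begin{lemma}
\label{lem-count}
Algorithm 1 does not reject a feasible threshold.
\end{lemma}
\begin{proof}
After step 2 there is no augmenting path. By the augmenting path theorem for bipartite matching, the cores have the maximum total size among all systems of disjoint sets $K'_y\subseteq N[y]$, $y\in Y$, with $|K'_y|\leq U$.

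The young centers are pairwise non-adjacent, so they lie in different sets $C_j$. These $|Y|$ sets form one such system. Thus the number of points outside the cores is at most the total size of the other sets $C_j$, which is at most $(k-|Y|)U$. The old clusters are disjoint, avoid the cores, and have at least $U$ points each. Hence $|O|\leq k-|Y|$.
\end{proof}

The same point may be opened and closed many times, so termination needs an argument.

\begin{lemma}
\label{lem-time}
For every threshold, Algorithm 1 performs at most $(k+1)U$ openings. Given the distances, it stops in $O(nk(n+kU^2))$ time.
\end{lemma}
\begin{proof}
Consider any moment of the execution, with $\alpha$ openings and $\beta$ closings so far. A core starts with one point, never shrinks while its center is young, and has at most $U$ points. So there have been at most $(U-1)\alpha$ augmentations.

Only augmentations remove points from the cluster of an old center before it closes, and each removes at most one such point. Before closing, a cluster falls from $2U-1$ points to $U-1$ points. Therefore
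\[
U\beta\leq (U-1)\alpha,
\]
that is, $\alpha\leq U(\alpha-\beta)$. Since $\alpha-\beta=|Y|+|O|\leq k+1$, we have $\alpha\leq(k+1)U$.

Each iteration either declares a center old or assigns an unassigned point. The former happens at most $\alpha$ times, and the latter at most $n+(U-1)\beta$ times. So there are $O(n+kU^2)$ iterations and augmentations. One search for an augmenting path takes $O(nk)$ time.
\end{proof}

\subsection{Meeting The Lower Bound}

\begin{lemma}
\label{lem-lower}
Suppose that $\Delta$ is feasible. In polynomial time, the output of Algorithm 1 can be turned into a clustering of radius at most $\Delta$ with distinct centers, having
\begin{enumerate}
\item[(i)] at most $k$ clusters, with sizes in $[L,2U-1]$; or, as we choose,
\item[(ii)] exactly $k$ nonempty clusters, with sizes in $[\lfloor L/2\rfloor,2U-1]$.
\end{enumerate}
If $L=1$, every center can also be placed in its own cluster.
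\end{lemma}
\begin{proof}
(i) The old clusters already have at least $U\geq L$ points. Suppose $|K_{y_0}|<L$ for some $y_0\in Y$. Draw an arc from $y$ to $y'$ whenever $N[y]$ meets $K_{y'}$, and let $Z$ be the set of young centers reachable from $y_0$.

Since no augmenting path exists, $\bigcup_{y\in Z}N[y]$ is contained in the cores of $Z$. This union contains $|Z|$ different sets $C_j$, and hence at least $L|Z|$ points. So some $y\in Z$ has $|K_y|>L$. Shift one point along each arc of a path from $y_0$ to $y$, so that $K_{y_0}$ gains a point and $K_y$ loses one.

The total size of the cores is still maximum, so no augmenting path appears. After at most $kL$ such shifts, every core has at least $L$ points. The bounds $|K_y|\leq U$ and $|X_y|\leq U-1$ are preserved.

(ii) Start from (i). First let $L\geq2$ and $\ell=\lfloor L/2\rfloor$. Suppose that we have $s<k$ clusters, each with at least $\ell$ points. Mark all the centers, and mark $\ell$ points of every cluster. Fewer than $k(\ell+1)$ points are marked, so some $C_j$ has at most $\ell$ marked points and at least $L-\ell\geq\ell$ unmarked points.

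Hence some unmarked point $u$ has $\ell$ unmarked points in $N[u]$, and we find one by trying all the points. Move these $\ell$ points to a new cluster centered at $u$. Every earlier cluster keeps its marked points. Repeat until $s=k$.

If $L=1$, move every old center to its own cluster. That cluster is still a subset of the $2U-1$ points it had when the center became old. Now every cluster contains its center. To reach $k$ clusters, turn non-center points into singleton clusters.
\end{proof}

\subsection{The $2$-Approximation Algorithm}

We run Algorithm 1 and the procedure of Lemma~\ref{lem-lower} for zero and for each pairwise distance, discarding a threshold if any step fails. We return the clustering for the smallest remaining threshold. By Lemmas~\ref{lem-count}--\ref{lem-lower}, this threshold is at most $2r_{opt}$.

\begin{theorem}
\label{the-2app}
For any metric space and any $k$, $L$ and $U$, a clustering of radius at most $2r_{opt}$ with distinct centers from $P$ can be computed in deterministic polynomial time, with either of the following guarantees:
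\begin{enumerate}
\item[(i)] at most $k$ clusters, with sizes in $[L,2U-1]$;
\item[(ii)] exactly $k$ nonempty clusters, with sizes in $[\lfloor L/2\rfloor,2U-1]$.
\end{enumerate}
\end{theorem}

\begin{cor}
The $k$-center problem with uniform hard capacity $U$ has a polynomial-time $2$-approximation with loads at most $2U-1$, in which every center serves itself.
\end{cor}

\section{Our Algorithm With An Exact Upper Bound}
\label{sec-four}

In this section only the upper bound is imposed, and centers may be repeated. Let $F$ be a given set of polynomially many locations for the optimal centers. In metric $k$-center clustering, $F=P$.

For an integer $U\leq M\leq n$, let $r(M)$ be the smallest $r$ with the following property: $P$ can be split into at most $k$ clusters of size at most $U$, each lying in a ball of radius $r$ that is centered in $F$ and contains at least $M$ points of $P$. Thus $r(M)$ is the optimal radius whenever the balls of some optimal solution contain at least $M$ points each. This always holds if $M=U=n/k$.

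We try all the distances between $F$ and $P$, and keep the smallest one for which the procedure below succeeds. So we may assume that $r=r(M)$ is known. From now on, a {\em ball} is a set $\{p\in P\mid d(p,f)\leq r\}$, $f\in F$, with at least $M$ points.

\subsection{Finding A Forest Of Candidate Centers}

Call a family of balls {\em connected} if its intersection graph is connected. For each component $\mathcal{C}$ of the family of all balls, pick $A\in\mathcal{C}$ and $z\in A$ and run the following procedure. It is a depth-first relative of the tree of centers in~\cite{KS00}, and resembles Gy\'arf\'as's path argument~\cite{Gy}.

\medskip
\noindent\textbf{Build$(\mathcal{C},A,z)$}
\begin{enumerate}
\item Create a node $x$ with {\em pool} $A_x=A$ and {\em site} $z_x=z$.
\item Let $\Gamma_x$ consist of the balls of $\mathcal{C}$ meeting $A$, and let $R_x$ be their union.
\item For each component $\mathcal{C}'$ of $\mathcal{C}\setminus\Gamma_x$, pick $A'\in\mathcal{C}'$ and $z'\in A'\cap R_x$. They exist because $\mathcal{C}$ is connected. Attach Build$(\mathcal{C}',A',z')$ as a child of $x$.
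\end{enumerate}

Every ball belongs to exactly one $\Gamma_x$.

\begin{lemma}
\label{lem-forest}
\begin{enumerate}
\item[(i)] For each point $p$, the nodes $x$ with $p\in R_x$ lie on one root-to-leaf path. If $p\in A_x$, then $x$ is the deepest of them.
\item[(ii)] The pools are disjoint, and the forest has at most $k$ nodes.
\item[(iii)] The site $z_x$ is within distance $4r$ of every point of $R_x$ and of every point in the pool of the parent of $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
If neither of two nodes is an ancestor of the other, their families come from different components and share no point. Also, all the balls passed to the children of $x$ avoid $A_x$. This gives (i) and the disjointness of the pools. The number of nodes is thus at most $n/M\leq k$.

Any two points of two intersecting balls are within distance $4r$. Each point of $R_x$ is in a ball meeting $A_x$, and $z_x\in A_x$. Also, $z_x$ is in a ball meeting the pool of the parent. This gives (iii).
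\end{proof}

The {\em heavy child} of a node is a fixed child with the most descendants. The edges to heavy children partition the nodes into {\em heavy paths}~\cite{ST}. Every other edge at least halves the size of the subtree, so a root-to-leaf path meets at most $h=\lfloor\log_2k\rfloor+1$ heavy paths.

An {\em assignment} sends each point $p$ either to a node $x$ with $p\in R_x$, or to the heavy child of a node $x$ with $p\in A_x$. It is {\em valid} if at most $kU-n$ dummy points can be added at the nodes so that the load of every node is divisible by $U$. By Lemma~\ref{lem-forest}(iii), a valid assignment gives at most $k$ clusters of size at most $U$ and radius at most $4r$, centered at the sites.

A valid assignment exists. Take the clustering that defines $r(M)$, pad each cluster to $U$ points, and send it to the node $x$ for which $\Gamma_x$ contains its ball.

\subsection{A Sparse Feasible Solution}

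A point of $A_x$ is {\em exported} if it is assigned to a proper ancestor of $x$. Let $a_x$ be the number of the other points of $A_x$. By Lemma~\ref{lem-forest}(i), these are assigned to $x$ or to its heavy child.

If $a_x\geq U$, they can be used to correct any remainder at the heavy child. We call $x$ {\em blocked} if $a_x<U$. The assignment given above may block nearly every node. The next lemma shows that this can be avoided. Its proof uses the polynomial method in the manner of~\cite{AFK,AF}.

\begin{lemma}
\label{lem-sparse}
Some valid assignment has at most $B$ blocked nodes on every root-to-leaf path, where
\begin{enumerate}
\item[(a)] $B=\lfloor h/\gamma\rfloor$ if $M\geq(1+\gamma)U$ for some $\gamma>0$;
\item[(b)] $B=h(U-1)$ if $U$ is a prime.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a valid assignment with the fewest exported points, and fix its dummy points. Suppose that some root-to-leaf path has more than $B$ blocked nodes. Let $T$ be the union of the at most $h$ heavy paths meeting it. Then $T$ contains all the ancestors of its nodes, and has $b>B$ blocked nodes. We construct a fractional assignment that exports less.

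\medskip
\noindent\textbf{The variables.} Let $q$ be a sufficiently large prime in case (a), and let $q=U$ in case (b). Put $\eta=U/q$ and $w=\lfloor q/U\rfloor$, so that $w\eta\leq1$.

For each $x\in T$ and each exported $p\in A_x$, introduce $w$ variables with values in $\{0,1\}$. Setting one of them to $1$ moves a fraction $\eta$ of $p$ from its current node back to $x$. Let $\xi$ be the vector of all the variables, and $m$ their number. Only loads in $T$ are affected.

For $y\in T$, the {\em tail} of $y$ consists of $y$ and the nodes below it on its heavy path. The total load of this tail changes by $\eta\lambda_y(\xi)$, where $\lambda_y$ is a linear form with integer coefficients.

\medskip
\noindent\textbf{The constraints.} Let $x\in T$ have a heavy child $x'$, and let $t_x$ points of $A_x$ be assigned to $x'$. By splitting the $a_x$ non-exported points fractionally between $x$ and $x'$, we can replace $t_x$ by $t_x+\eta j$ for any $j$ in
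\[
J_x=\{j\in\mathbb{Z}\mid 0\leq t_x+\eta j\leq a_x\}.
\]
This changes the load of the tail of $x'$ by $\eta j$, and changes the load of no other tail.

The set $J_x$ contains $0$ and consists of at least $\lfloor a_xq/U\rfloor$ consecutive integers. In case (b) it has exactly $a_x+1$ elements. Let $\Phi_x$ be the set of residues modulo $q$ that do not occur in $J_x$, and put $\Phi_x=\emptyset$ for a leaf. Then $\Phi_x$ is empty unless $x$ is blocked. For a blocked $x$,
\begin{equation}
\label{for-phi}
|\Phi_x|\leq q-wa_x \ \text{ in case (a)},\qquad |\Phi_x|\leq U-a_x-1\ \text{ in case (b)}.
\end{equation}
Consider the following polynomial over $\mathbb{F}_q$, where $y$ ranges over the top nodes of the heavy paths in $T$:
\[
f(\xi)=\prod_{y}\bigl(1-\lambda_y(\xi)^{q-1}\bigr)\ \prod_{x\in T}\ \prod_{j\in\Phi_x}\bigl(\lambda_{x'}(\xi)+j\bigr).
\]
Since $0\notin\Phi_x$, we have $f(0)\neq0$.

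\medskip
\noindent\textbf{A second solution.} A blocked node $x$ supplies at least $w(M-a_x)$ variables. By (\ref{for-phi}), in case (a),
\[
m-\deg f\geq b(wM-q)-h(q-1).
\]
Divided by $q$, the right side tends to $b(M/U-1)-h\geq b\gamma-h>0$ as $q$ grows. In case (b),
\[
m-\deg f\geq b(M-U+1)-h(U-1)>0.
\]
So $\deg f<m$ in both cases, and every monomial of $f$ omits some variable. It follows that
\[
\sum_{\xi\in\{0,1\}^m}(-1)^{\xi_1+\cdots+\xi_m}f(\xi)=0.
\]
Since $f(0)\neq0$, some nonzero $\xi\in\{0,1\}^m$ has $f(\xi)\neq0$.

Apply the moves of this $\xi$. For every top node $y$ we have $\lambda_y(\xi)\equiv0\pmod q$. For every non-leaf $x\in T$, some $j\in J_x$ satisfies $\lambda_{x'}(\xi)+j\equiv0\pmod q$, and we replace $t_x$ by $t_x+\eta j$. The load of every tail has now changed by a multiple of $\eta q=U$. Hence the load of every node, including its dummy points, is again a multiple of $U$. The exported mass is strictly smaller because $\xi\neq0$.

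Finally, fix these new loads. Minimizing the exported mass subject to them is a transportation problem with integer supplies and demands, so it has an integral optimum. This optimum is a valid assignment with fewer exported points, a contradiction.
\end{proof}

The prime $q$ is used only in this proof, and has no effect on the running time.

\subsection{The $4$-Approximation Algorithm}

Given a set $W$ of nodes, cut each heavy path just below its nodes in $W$, and call the pieces {\em segments}. The {\em padding} of a segment that receives $\ell$ input points is $(-\ell)\bmod U$. We look for a set $W$ and an assignment such that
\begin{enumerate}
\item[(1)] every root-to-leaf path has at most $B$ nodes of $W$;
\item[(2)] $a_x\geq U$ for every non-leaf node $x\notin W$;
\item[(3)] the total padding is at most $kU-n$.
\end{enumerate}
Such a pair exists by Lemma~\ref{lem-sparse}: let $W$ be the set of blocked nodes.

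\begin{lemma}
\label{lem-dp}
A pair satisfying (1)--(3) can be found and turned into a valid assignment in $n^{O(B+h)}$ time.
\end{lemma}
\begin{proof}
We minimize the total padding subject to (1) and (2). By Lemma~\ref{lem-forest}(i), the nodes to which a point may be assigned lie on one root-to-leaf path. Call the deepest one its {\em owner}. In particular, the pool of a non-leaf node is owned by its heavy child.

A {\em state} consists of a node $x$, the set of its proper ancestors in $W$, and a vector $v$ of residues modulo $U$. The vector has one coordinate for each segment meeting the path from the root to $x$, so it has at most $B+h$ coordinates. There are $n^{O(B+h)}$ states.

Consider all the ways to choose $W$ in the subtree of $x$ and to assign the points owned there, obeying (1) and (2), so that these points contribute $v$ to the listed segments. The {\em value} of the state is the least total padding of the segments whose top nodes are proper descendants of $x$. Those segments receive no other points.

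To compute the values at $x$, try both choices for whether $x\in W$, as far as (1) permits. Start from the zero vector and add the points owned by $x$ one at a time, trying each allowed node. If $x$ is the heavy child of a node outside $W$, keep one more counter to check (2) for the pool of that node. Then add the tables of the children one at a time, keeping the least cost for each sum of vectors. If a child starts a new segment, first drop that coordinate and add its padding to the cost.

Different children own different points, so they interact only through these sums. At each root we add the padding of its own segment, and we sum the minima over the roots. Every step takes time polynomial in the table size.

It remains to obtain a valid assignment. Put the padding of each segment at its top node as dummy points. For every edge from $x$ to $x'$ inside a segment, return the non-exported points of $A_x$ to $x$. Then go up the segment, and at each such edge give $x'$ between $0$ and $U-1$ of these points so that its load becomes divisible by $U$. This is possible by (2). The total load of the segment is unchanged, so the load of its top node is also divisible by $U$.
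\end{proof}

Lemmas~\ref{lem-forest}--\ref{lem-dp} give the following theorem.

\begin{theorem}
\label{the-4app}
A partition of $P$ into at most $k$ clusters of size at most $U$ and radius at most $4r(M)$, with possibly repeated centers from $P$, can be computed deterministically
\begin{enumerate}
\item[(a)] in $n^{O(\gamma^{-1}\log k)}$ time if $M\geq(1+\gamma)U$, where $0<\gamma\leq1$;
\item[(b)] in $n^{O(U\log k)}$ time if $U$ is a prime and $M\geq U$.
\end{enumerate}
If $n=kU$, there are exactly $k$ clusters and each has exactly $U$ points.
\end{theorem}

\begin{cor}
Suppose that $L=U=n/k$ is a prime. Then metric balanced $k$-center clustering with repeated centers allowed has a $4$-approximation with exact sizes in $n^{O(U\log k)}$ time, and also one in $2^{O(\sqrt n\log^2n)}$ time.
\end{cor}
\begin{proof}
Take $F=P$ and $M=U$, so that $r(M)=r_{opt}$. For the second bound, use Theorem~\ref{the-4app}(b) if $U\leq\sqrt n$. Otherwise $k<\sqrt n$, and we use Ding's $4$-approximation~\cite{D17}, which takes $k^{O(k)}n^{O(1)}$ time.
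\end{proof}

\section{Other Issues}
\label{sec-other}

Two questions remain: (1) can the constants in Theorem~\ref{the-2app} be improved, and (2) why does Theorem~\ref{the-4app} need an assumption?

For the first question, the case $L=1$ and $U=n$ is ordinary $k$-center clustering. So the ratio $2$ is optimal under any relaxation of the sizes, unless $P=NP$.

The size bounds essentially match the usual gap examples for the standard linear program, in which centers are opened fractionally. Let $L=U\geq2$, and take $U$ separate groups of $2U-1$ coinciding points, with $k=2U-1$. Opening every point to the extent $1/U$ gives a fractional solution of radius $0$. With sizes at most $2U-2$, radius $0$ needs $2U>k$ clusters.

Similarly, take $L$ groups of $L+1$ coinciding points, with $U=L$ and $k=L+1$. The fractional radius is again $0$. Any $k$ nonempty clusters of radius $0$ must split a group, so one of them has at most $\lceil L/2\rceil$ points. These examples limit only the algorithms analyzed against that linear program. We do not know whether ratio $2$ is possible in polynomial time with a smaller relaxation.

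For the second question, look at the count in Lemma~\ref{lem-sparse}. Each blocked node has to supply more variables than it adds to the degree. The surplus comes from the $M-U$ extra points in case (a), and from working modulo $U$ itself in case (b). If $M=U$ is composite, our count has no surplus. We do not know how to remove the assumption, or how to make the running time polynomial.

\begin{thebibliography}{99}

\bibitem{AFK}
N. Alon, S. Friedland, and G. Kalai, Regular subgraphs of almost regular graphs. J. Combin. Theory Ser. B 37, 79--91 (1984).

\bibitem{AF}
N. Alon and Z. F\"uredi, Covering the cube by affine hyperplanes. European J. Combin. 14, 79--83 (1993).

\bibitem{ABC}
H. C. An, A. Bhaskara, C. Chekuri, S. Gupta, V. Madan, and O. Svensson, Centrality of trees for capacitated $k$-center. Mathematical Programming 154, 29--53 (2015).

\bibitem{BKP}
J. Bar-Ilan, G. Kortsarz, and D. Peleg, How to allocate network centers. Journal of Algorithms 15(3), 385--415 (1993).

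\bibitem{CHK}
M. Cygan, M. Hajiaghayi, and S. Khuller, LP rounding for $k$-centers with non-uniform hard capacities. FOCS 2012, 273--282.

\bibitem{DLP}
T. Dick, M. Li, V. Pillutla, C. White, M.-F. Balcan, and A. J. Smola, Data driven resource allocation for distributed learning. arXiv:1512.04848 (2015).

\bibitem{D17}
H. Ding, Balanced $k$-center clustering when $k$ is a constant. arXiv:1704.02515 (2017).

\bibitem{D18}
H. Ding, Faster balanced clusterings in high dimension. arXiv:1809.00932 (2018).

\bibitem{DHH}
H. Ding, L. Hu, L. Huang, and J. Li, Capacitated center problems with two-sided bounds and outliers. arXiv:1702.07435 (2017).

\bibitem{G85}
T. Gonzalez, Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci. 38, 293--306 (1985).

\bibitem{GJ}
D. Goyal and R. Jaiswal, Tight FPT approximation for constrained $k$-center and $k$-supplier. arXiv:2110.14242 (2021).

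\bibitem{Gy}
A. Gy\'arf\'as, Problems from the world surrounding perfect graphs. Zastosowania Matematyki 19, 413--441 (1987).

\bibitem{HS85}
D. S. Hochbaum and D. B. Shmoys, A best possible heuristic for the $k$-center problem. Mathematics of Operations Research 10(2), 180--184 (1985).

\bibitem{KS00}
S. Khuller and Y. J. Sussmann, The capacitated $k$-center problem. SIAM J. Discrete Math. 13(3), 403--418 (2000).

\bibitem{ST}
D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees. J. Comput. System Sci. 26(3), 362--391 (1983).

\end{thebibliography}

\end{document}
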